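\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Rd}{{\mathbb R^d}}
\newcommand{\Act}{\mathbb U}
\newcommand{\Usm}{\mathfrak U_{\mathsf{sm}}}
\newcommand{\fP}{\mathfrak P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\Mc}{\mathcal M_{\mathrm c}}
\newcommand{\Mconf}{\mathcal M_{\mathrm{conf}}}
\newcommand{\Lg}{\mathcal L}
\newcommand{\Ag}{\mathcal A}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\D}{\mathrm d}
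\newcommand{\E}{\mathrm e}
\newcommand{\df}{\coloneqq}
\newcommand{\ls}{\lambda^*}
\newcommand{\lh}{\widehat\lambda}
\newcommand{\tauh}{\widehat\tau}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Optimal exit rates with measurable coefficients]
{Variational formulas for the optimal exit rate of uniformly elliptic
controlled diffusions with measurable coefficients in bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We express the optimal exit rate of a controlled diffusion from an arbitrary
bounded domain as the infimum of a quadratic energy over the ergodic occupation
measures of diffusions that never leave the domain. The coefficients are bounded,
uniformly elliptic, continuous in the control and only measurable in the state.
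The control may enter the diffusion matrix, and we optimize over all weak
solutions. The minimizers correspond to the $Q$-processes of the optimal
quasi-stationary distributions. They exist if the complement of the domain has
positive upper density at each boundary point, or if the diffusion matrix is
Lipschitz and uncontrolled, but not in general. We also show that the linear
program of Arapostathis and Borkar computes the optimal penetration rate. For a
Lipschitz, uncontrolled diffusion matrix, this equals the optimal exit rate if
and only if the domain is Kac regular.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Donsker and Varadhan \cite{DV} represented the principal eigenvalue of a linear
elliptic operator as an extremum over probability measures. The eigenvalue problem
for Bellman operators goes back to Lions \cite{Lions}, and its connection with the
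least rate at which a controlled diffusion leaves a domain is treated in
\cite{BB}. Armstrong \cite{Arm} proved the Donsker--Varadhan formula for Bellman
operators with H\"older coefficients, of exponent larger than $1/2$, in smooth
domains, and factored the optimal measures through the eigenfunction; see also
\cite{ABis}.

The work closest to ours is that of Arapostathis and Borkar \cite{AB}. They
identify the optimal exit rate with the value of a linear program, in which the
energy of an added drift is minimized over infinitesimal ergodic occupation
measures. They also show that the minimizers are the stationary laws of the
optimally controlled $Q$-processes, that is, of the diffusions conditioned to
survive forever \cite{Pinsky}. In their work the boundary is $C^{2,1}$, the
coefficients are locally Lipschitz, and only the drift is controlled. The proofs
use a $C^2$ eigenfunction and approximate the domain from outside.

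We remove all three restrictions. Our domain is any bounded connected open set.
The coefficients are bounded, uniformly elliptic, continuous in the control and
measurable in the state, and both may be controlled. Uniqueness in law can then
fail \cite{Nad}, so the optimization is over all weak solutions. Neither
$W^{2,p}$ estimates for the eigenfunction nor approximation from outside is
available in this setting.

Our main result, Theorem~\ref{T4.2}, gives the optimal exit rate as the infimum of
the energy over the compactly supported feasible measures, and also over those
realized by a diffusion that stays in the domain. On the latter class it bounds
the excess energy from below, and puts the minimizers in bijection with the
optimal quasi-stationary pairs of a control and a distribution. If the complement
of the domain has positive upper density at every boundary point, the linear
programming formula of \cite{AB} holds unchanged and the minimum is attained.

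We also determine what the program of \cite{AB} computes in general. Its value is
the optimal \emph{penetration} rate, for which a path is killed only once it has
spent positive time outside the domain (Theorem~\ref{T4.1}). When the diffusion
matrix is Lipschitz and uncontrolled, the two rates agree exactly when the domain
is Kac regular, and a Dirichlet condition on the square root of the density gives
an attained formula for the exit rate in every bounded domain
(Theorem~\ref{T4.3}). With a controlled diffusion matrix, the infimum for the exit
rate need not be attained (Example~\ref{Ex}).

In irregular domains, the linear eigenvalue problem with continuous leading
coefficients was solved in \cite{BNV}, and quasi-stationary distributions of
uncontrolled diffusions with H\"older coefficients were obtained in \cite{CV}.
Control problems with measurable coefficients and their viscosity theory are
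studied in \cite{ENJ,Criens,CPP}. Penetration times and Kac regularity come from
potential theory \cite{Stroock,HZ,BG}.

After fixing notation, we describe the model and construct its principal
eigenfunction in Section~\ref{S2}. Section~\ref{S3} concerns diffusions confined
to the domain, the $Q$-process, and quasi-stationarity. The variational formulas
are stated and proved in Section~\ref{S4}.

\subsection{Notation}
Throughout, $D\subset\Rd$ is a nonempty, bounded, connected open set. We fix smooth
domains $D_n$ with $\overline D_n\subset D_{n+1}$ and $\bigcup_nD_n=D$.
Lebesgue measure is written $\abs{\,\cdot\,}$, and $B_r(y)$ is an open ball.
We set $p=d+1$ and $q=p/(p-1)$, and write $\norm{\,\cdot\,}_p$ for the norm of
$L^p(\Rd)$. The Borel probability measures on a space $S$ are denoted by $\cP(S)$,
and $\alpha(f)=\int f\,\D\alpha$. The letter $C$ stands for a constant that may
change from line to line.

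Let $X$ be the coordinate process on $\Omega=C([0,\infty);\Rd)$ and $(\cF_t)$ its
filtration. Stopping times refer to $(\cF_t)$, and stochastic calculus is done in
its usual augmentation. We put $\tau(G)=\inf\{t\ge0\colon X_t\notin G\}$,
$\tau=\tau(D)$ and $\tau_n=\tau(D_n)$, so that $\tau_n\nearrow\tau$.
The \emph{penetration time} is
\[
\tauh\,\df\,\inf\Bigl\{t\ge0\colon\int_0^t\Ind_{D^c}(X_s)\,\D s>0\Bigr\}
\,\ge\,\tau\,.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The exit rate problem with measurable coefficients}\label{S2}

Let $\Act$ be a compact metric space. The following assumption is in force
throughout. The vector $m(x,u)$ and the symmetric matrix $a(x,u)$ are Borel in
$x\in\Rd$ and continuous in $u\in\Act$, and for some $\kappa\ge1$,
\begin{equation}\label{bounds}
\abs{m(x,u)}\,\le\,\kappa\,,\qquad \kappa^{-1}I\,\le\,a(x,u)\,\le\,\kappa I\,.
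\end{equation}
We extend $m$ and $a$ to relaxed controls in $\cP(\Act)$ by integration, and then
set $\sigma=a^{1/2}$. Let $\fP\subset\cP(\Omega)$ consist of the laws of all weak
solutions of
\begin{equation}\label{sde}
\D X_t\,=\,m(X_t,U_t)\,\D t+\sigma(X_t,U_t)\,\D W_t\,,
\end{equation}
with any initial law and any progressively measurable $\cP(\Act)$-valued control
$U$. Those with $X_0=x$ form the class $\fP_x$. The set of Borel maps
$v\colon\Rd\to\cP(\Act)$ is denoted by $\Usm$. For $v\in\Usm$ we write
$m_v(x)=m(x,v(x))$, and likewise $a_v$ and $\sigma_v$, and we let $\fP^v$ be the
set of laws of solutions with $U_t=v(X_t)$. The controlled generator is
\[
\Lg f(x,u)\,\df\,\tfrac12\trace\bigl(a(x,u)\nabla^2f(x)\bigr)
+\langle m(x,u),\nabla f(x)\rangle\,.
\]
We also use the Pucci operator
$\Lambda^+(S)=\max\{\frac12\trace(bS)\colon\kappa^{-1}I\le b\le\kappa I\}$.
The \emph{optimal exit rate} from $x\in D$ is
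\[
\beta^*(x)\,\df\,\inf_{P\in\fP_x}\Bigl(-\limsup_{t\to\infty}\,
\frac1t\log P(\tau>t)\Bigr)\,.
\]

\subsection{Standard facts}
The first two facts belong to the weak formulation of stochastic control
\cite{Krylov,ENJ,NvH,Criens}.
\begin{enumerate}[(F1)]
\item Every $P\in\fP$ solves \eqref{sde} with $W$ and $U$ defined on $\Omega$.
The classes $\fP$ and $\fP^v$ are weakly closed, and contain a law starting at $x$
that depends measurably on $x$. They are stable under mixtures, and under
conditioning and concatenation at stopping times. A subfamily with a common
initial law is tight.

\item The function
$\Phi_\lambda(x)=\sup_{P\in\fP_x}\Exp^P\int_0^\tau\E^{\lambda t}\,\D t$ is
universally measurable, and for each bounded stopping time $T$,
\[
\Phi_\lambda(x)\,=\,\sup_{P\in\fP_x}\Exp^P\Bigl[\int_0^{T\wedge\tau}
\E^{\lambda t}\,\D t+\E^{\lambda T}\Phi_\lambda(X_T)\Ind_{\{T<\tau\}}\Bigr]\,.
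\]
\end{enumerate}
The next three hold uniformly over all It\^o processes whose drift and covariance
obey \eqref{bounds}.
\begin{enumerate}[(F1)]
\setcounter{enumi}{2}
\item (Krylov's estimate \cite[Chapter~2]{Krylov}.) For Borel $g\ge0$ we have
$\Exp\int_0^1g(X_t)\,\D t\le C_0\norm g_p$.

\item (Krylov and Safonov \cite{KS}.) For each $\eta>0$ there is $\delta>0$ with
the following property. If $r\le1$ and $\Gamma\subset\overline B_r(y)$ is compact
with $\abs\Gamma\ge\eta\abs{B_r}$, then a process started in $\overline B_r(y)$
hits $\Gamma$ before leaving $B_{2r}(y)$ with probability at least $\delta$.

\item (Support theorem \cite[Section~I.8]{Bass}.) If $K\subset D$ is compact and
$G\subset D$ is open and nonempty, then the probability of $\{X_1\in G,\ \tau>1\}$
is bounded away from zero over all processes started in $K$.
\end{enumerate}
We also have the elementary bound $\Exp\,\tau(B_r(y))\le C_Rr^2$ for $r\le R$.

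By conditioning, the two suprema below are submultiplicative in $t$, so the limits
\begin{equation}\label{rates}
\ls\,\df\,-\lim_{t\to\infty}\frac1t\log\sup_{P\in\fP}P(\tau>t)\,,\qquad
\lh\,\df\,-\lim_{t\to\infty}\frac1t\log\sup_{P\in\fP}P(\tauh\ge t)
\end{equation}
exist, and $\lh\le\ls$. We call $\lh$ the \emph{optimal penetration rate}.
The bound on mean exit times gives $\ls>0$, and (F5) gives $\ls<\infty$.

Put $\epsilon_0=1/(2C_0)$. By (F3) and Khasminskii's lemma, applied on successive
unit intervals,
\begin{equation}\label{khas}
\Exp^P\exp\Bigl(\int_0^tg(X_s)\,\D s\Bigr)\,\le\,2^{t+1}
\qquad\text{if }P\in\fP,\ g\ge0,\ \norm g_p\le\epsilon_0\,.
\end{equation}
Call a compact set $K\subset D$ \emph{$M$-large} if
\begin{equation}\label{large}
P\bigl(X_s\in D\setminus K\ \text{for all }s\in(0,t)\bigr)\,\le\,2\E^{-Mt}
\qquad\forall\,t>0,\ P\in\fP\,.
\end{equation}
Taking $g=(M+\log2)\Ind_{D\setminus K}$ in \eqref{khas}, we see that $K$ is
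$M$-large as soon as $\abs{D\setminus K}$ is small. This is a probabilistic form
of the maximum principle in sets of small measure used in \cite{BNV}.

\subsection{The principal eigenfunction}
A positive continuous function $h$ on $D$ is called \emph{$\lambda$-excessive} if
$\Exp^P[\E^{\lambda T}h(X_T);\,T<\tau]\le h(x)$ for all $x\in D$, $P\in\fP_x$ and
bounded stopping times $T$. As in the smooth case \cite[Proposition~2.5]{Arm}, we
obtain the eigenfunction as a limit of normalized resolvents.

\begin{theorem}\label{T2.1}
There is a continuous $\Psi\colon D\to(0,1]$ with $\sup_D\Psi=1$ such that
\begin{equation}\label{eigen}
\Psi(x)\,=\,\sup_{P\in\fP_x}\Exp^P\bigl[\E^{\ls T}\Psi(X_T);\,T<\tau\bigr]\,,
\qquad x\in D\,,
\end{equation}
for every bounded stopping time $T$. Moreover:
\begin{enumerate}[\upshape(a)]
\item $\beta^*(x)=\ls$ for all $x\in D$.
\item If $h$ is $\lambda$-excessive for some $\lambda\ge\ls$, then $\lambda=\ls$
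and $h$ is a multiple of $\Psi$.
\item $\ls(D_n)\searrow\ls$, where $\ls(D_n)$ is the rate \eqref{rates} for $D_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<\lambda<\ls$ the number $N_\lambda=\sup_D\Phi_\lambda$ is finite. We claim
that $N_\lambda\to\infty$ as $\lambda\nearrow\ls$. Suppose instead that
$N_\lambda\le N$ for all such $\lambda$. For $P\in\fP$ put
$\phi(t)=\int_t^\infty\E^{\ls s}P(\tau>s)\,\D s$. Conditioning at time $t$ gives
$\phi(t)\le N\E^{\ls t}P(\tau>t)=-N\phi'(t)$ for a.e.\ $t$. Hence
$\E^{\ls t}P(\tau>t+1)\le\phi(t)\le N\E^{-t/N}$, which contradicts \eqref{rates}.

Take $\lambda$ so close to $\ls$ that $N_\lambda\ge1$, and let
$\Psi_\lambda=\Phi_\lambda/N_\lambda$. This function vanishes off $D$. Since
$\sup_P\Exp^P\E^{\lambda'\tau}<\infty$ for $\lambda<\lambda'<\ls$, (F2) extends to
all stopping times $T\le\tau$:
\begin{equation}\label{dpp}
\Psi_\lambda(x)\,=\,\sup_{P\in\fP_x}\Exp^P\Bigl[\E^{\lambda T}\Psi_\lambda(X_T)
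+N_\lambda^{-1}\int_0^T\E^{\lambda t}\,\D t\Bigr]\,.
\end{equation}
Let $\overline B_{2r}(y)\subset D$ with $r$ small. If $T\le\tau(B_{2r}(y))$, then
$\Exp^P\int_0^T\E^{\lambda t}\D t\le Cr^2$ by Khasminskii's lemma. So
$\Psi_\lambda(x)$ differs from $\sup_{P\in\fP_x}\Exp^P\Psi_\lambda(X_T)$ by at
most $Cr^2$. Let $c$ be the average of the supremum and the infimum of
$\Psi_\lambda$ on $\overline B_{2r}(y)$. One of the sets $\{\Psi_\lambda\ge c\}$
and $\{\Psi_\lambda\le c\}$ contains a compact $\Gamma\subset B_r(y)$ with
$\abs\Gamma\ge\abs{B_r}/3$. With $T=\tau(B_{2r}(y)\setminus\Gamma)$, (F4) yields
\begin{equation}\label{osc}
\osc_{\overline B_r(y)}\Psi_\lambda\,\le\,
(1-\tfrac\delta2)\osc_{\overline B_{2r}(y)}\Psi_\lambda+Cr^2\,.
\end{equation}
The constants and the range of $r$ depend only on $d$, $\kappa$ and an upper bound
for $\ls$. Thus the $\Psi_\lambda$ are locally equicontinuous, and converge locally
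uniformly to some $\Psi$ along a sequence $\lambda\nearrow\ls$.

Let $K$ be $(\ls+1)$-large and $T_K=\tau(D\setminus K)$. Since
$X_{T_K}\in K\cup\partial D$, \eqref{large} and \eqref{dpp} give
\[
\sup_D\abs{\Psi_\lambda-\Psi_{\lambda'}}\,\le\,
C\Bigl(\sup_K\abs{\Psi_\lambda-\Psi_{\lambda'}}+\abs{\lambda-\lambda'}
+N_\lambda^{-1}+N_{\lambda'}^{-1}\Bigr)\,.
\]
The convergence is therefore uniform on $D$. It follows that $\sup_D\Psi=1$, and
that \eqref{eigen} holds both for bounded $T$ and for $T=T_K$. The choice $T=1$
and (F5) show that $\Psi>0$. The choice $T=T_K$ shows that
\begin{equation}\label{nondeg}
1\,\le\,(1+2\ls)\max_K\Psi\,.
\end{equation}

(a) Clearly $\beta^*(x)\ge\ls$. By \eqref{eigen} there are $P_n\in\fP_x$ with
$P_n(\tau>n)\ge\frac12\E^{-\ls n}\Psi(x)$. The mixture
$\sum_{n\ge1}\frac{1}{n(n+1)}P_n$ gives the opposite inequality.

(b) Let $c=\max_K\Psi/h$, attained at $x_0$. By Fatou's lemma the inequality
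defining excessivity holds for $T=T_K$. Comparing it with \eqref{eigen} gives
$\Psi\le ch$ on $D$. Now \eqref{eigen} with $T=1$ yields
\[
ch(x_0)\,=\,\Psi(x_0)\,\le\,\E^{\ls-\lambda}ch(x_0)
-\E^{\ls}\inf_{P\in\fP_{x_0}}\Exp^P\bigl[(ch-\Psi)(X_1);\,1<\tau\bigr]\,.
\]
Hence $\lambda=\ls$, and $ch=\Psi$ by (F5).

(c) The numbers $\ls(D_n)$ decrease to some $\lambda\ge\ls$. Fix a
$(\ls(D_1)+1)$-large set $K$. For large $n$, the eigenfunctions of $D_n$ satisfy
\eqref{osc} and \eqref{nondeg} with this $K$ and with constants independent of $n$.
A subsequence converges locally uniformly to a continuous $h\ge0$ with
$h\not\equiv0$. By Fatou's lemma $h$ satisfies the inequality defining
$\lambda$-excessivity, and then $h>0$ by (F5). Part (b) gives $\lambda=\ls$.
\end{proof}

\begin{remark}
The model of \cite{AB} satisfies our assumption after its coefficients are
modified outside a ball containing $\overline D$. Its classical eigenfunction is
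$\ls$-excessive by It\^o's formula, and so is a multiple of $\Psi$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Confined diffusions and the \texorpdfstring{$Q$}{Q}-process}\label{S3}

Put $\psi=\log\Psi$. By \eqref{eigen} and conditioning,
\[
Y_t\,\df\,\E^{\ls t}\,\Psi(X_t)\Ind_{\{t<\tau\}}
\]
is a right-continuous supermartingale under every $P\in\fP$. We first identify its
martingale part. The change of measure at the end of the proof is borrowed from
the theory of optional decompositions \cite{EQ}.

\begin{lemma}\label{L3.1}
The function $\psi$ is differentiable a.e.\ in $D$. Fix a Borel version of
$\nabla\psi$. Let $P\in\fP$ satisfy $P(X_0\in D)=1$, and write
$\sigma_s=\sigma(X_s,U_s)$. Then for $t<\tau$,
\begin{equation}\label{ito}
\psi(X_t)-\psi(X_0)\,=\,\int_0^t\langle\sigma_s\nabla\psi(X_s),\D W_s\rangle
-\frac12\int_0^t\abs{\sigma_s\nabla\psi(X_s)}^2\,\D s-\ls t-A_t\,,
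\end{equation}
where the integrals are finite, and $A$ is continuous and nondecreasing with
$A_0=0$.
\end{lemma}

\begin{proof}
Use \eqref{eigen} with $T=1\wedge\tau(B_r(x))$, and apply It\^o's formula to a test
function touching $\Psi$ at $x$. This shows in the usual way that both $f=\Psi$
and $f=-\Psi$ satisfy $\Lambda^+(\nabla^2f)+\kappa\abs{\nabla f}\ge-\ls$ in the
viscosity sense. A continuous function satisfying this inequality has a second
order superdifferential at almost every point \cite{Tru,CCKS}. Hence, for
a.e.\ $x\in D$,
\[
\psi(y)\,=\,\psi(x)+\langle\nabla\psi(x),y-x\rangle+O(\abs{y-x}^2)
\quad\text{as }y\to x\,.
\]
A function with this property agrees with a $C^2$ function outside a set of
arbitrarily small measure \cite{LT}, and the two gradients agree a.e.\ on the
coincidence set. So there are disjoint Borel sets $G_k\subset D$ and functions
$\phi_k\in C^2(\Rd)$ such that $\psi=\phi_k$ and $\nabla\psi=\nabla\phi_k$ on
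$G_k$, and $G=\bigcup_kG_k$ has full measure in $D$.

Each $Y_{\cdot\wedge\tau_n}$ is a positive continuous supermartingale. Therefore,
on $[0,\tau)$,
\[
\log Y_t-\log Y_0\,=\,M_t-\tfrac12\langle M\rangle_t-A_t\,,
\]
with $M$ a continuous local martingale and $A$ continuous and nondecreasing.
By the occupation times formula, the quadratic variation of a continuous
semimartingale does not charge its zero set. Applying this to
$\psi(X)-\phi_k(X)$, we get
\[
\int_0^t\Ind_{G_k}(X_s)\,\D M_s\,=\,
\int_0^t\Ind_{G_k}(X_s)\langle\sigma_s\nabla\psi(X_s),\D W_s\rangle\,.
\]
By (F3), $X$ spends no time in $D\setminus G$. Summing over $k$, we find that
$\int_0^t\abs{\sigma_s\nabla\psi(X_s)}^2\D s\le\langle M\rangle_t$, and that $M$ is
the stochastic integral in \eqref{ito} plus $N=\int\Ind_{D\setminus G}(X)\,\D M$.
Also $\langle N,W\rangle=0$, because $\langle M,W\rangle$ is absolutely continuous.

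It remains to show that $N=0$. Let $T$ be the minimum of $n$, $\tau_n$ and the
first time at which $\langle N\rangle$ reaches $n$. For $k>0$ define
$P'=\exp(kN_T-\frac12k^2\langle N\rangle_T)\,P$. This probability measure is
equivalent to $P$, and $W$ is still a Brownian motion under it. Hence $P'\in\fP$,
and $Y$ is a $P'$-supermartingale. By Girsanov's theorem, the process that replaces
$A$ in the decomposition under $P'$ is $A-k\langle N\rangle$ on $[0,T]$. It must be
nondecreasing, so $k\langle N\rangle_T\le A_T$. As $k$ and $n$ are arbitrary, $N=0$.
\end{proof}

\subsection{Confined occupation measures}
Following \cite{AB}, for $(x,u,w)\in D\times\Act\times\Rd$ we let
\[
\Ag f(x,u,w)\,\df\,\Lg f(x,u)+\langle a(x,u)w,\nabla f(x)\rangle\,,\qquad
L(x,u,w)\,\df\,\tfrac12\langle a(x,u)w,w\rangle\,.
\]
The \emph{energy} of $\pi\in\cP(D\times\Act\times\Rd)$ is $J(\pi)=\int L\,\D\pi$.
Define
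\[
\cM\,\df\,\Bigl\{\pi\in\cP(D\times\Act\times\Rd)\colon J(\pi)<\infty,\
\int\Ag f\,\D\pi=0\ \ \forall f\in C_{\mathrm c}^\infty(\Rd)\Bigr\}\,.
\]
The test functions need not vanish on $\partial D$. In the setting of \cite{AB},
$\cM$ consists of the feasible points of finite energy for their linear program.

For $\pi\in\cM$ we write the $(x,u)$-marginal as $\mu(\D x)v(\D u\,|\,x)$ with
$v\in\Usm$, and put
\[
\bar w(x)\,\df\,a_v(x)^{-1}\int a(x,u)w\,\pi(\D u,\D w\,|\,x)\,,
\]
with $\bar w=0$ off $D$. Expanding the square shows that for every Borel
$z\colon D\to\Rd$,
\begin{equation}\label{pyth}
\int L(x,u,w-z(x))\,\D\pi\,=\,\frac12\int\abs{\sigma_v(\bar w-z)}^2\,\D\mu
+\int L(x,u,w-\bar w(x))\,\D\pi\,.
\end{equation}
In particular $\frac12\int\abs{\sigma_v\bar w}^2\D\mu\le J(\pi)$.

\begin{definition}
A \emph{realization} of $\pi\in\cM$ is the law $Q$ of a weak solution of
\begin{equation}\label{tilted}
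\D X_t\,=\,(m_v+a_v\bar w)(X_t)\,\D t+\sigma_v(X_t)\,\D\widetilde W_t
\end{equation}
such that $X_t$ has law $\mu$ for all $t\ge0$. It is \emph{confined} if
$Q(\tau=\infty)=1$. We denote by $\Mconf$ the set of $\pi\in\cM$ that have a
confined realization, and by $\Mc$ the set of those for which $\mu$ is carried by
a compact subset of $D$.
\end{definition}

The superposition principle \cite[Theorem~2.5]{Tre} states that a weakly continuous
probability solution of a Fokker--Planck equation on $[0,1]$, whose Borel
coefficients are integrable against that solution, is the family of marginals of a
solution of the martingale problem. Applying it to the constant curve $\mu$ and
concatenating, we see that every $\pi\in\cM$ has a realization. Every realization
satisfies $Q(\tauh=\infty)=1$ by Fubini's theorem, and $\Mc\subset\Mconf$ by
continuity of paths.

Given a realization $Q$, let
\[
\cE_t\,\df\,\exp\Bigl(-\int_0^t\langle\sigma_v\bar w(X_s),\D\widetilde W_s\rangle
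-\frac12\int_0^t\abs{\sigma_v\bar w(X_s)}^2\,\D s\Bigr)\,.
\]
Let $T$ be a bounded stopping time such that $\cE_{\cdot\wedge T}$ is bounded.
By Girsanov's theorem and concatenation at $T$, there is
\begin{equation}\label{PT}
P^T\in\fP^v\quad\text{with}\quad P^T=\cE_T\,Q\ \text{ on }\cF_T\,.
\end{equation}
This applies to $T_n=n\wedge\inf\{t\colon\cE_t\ge n\}$, which tend to infinity
$Q$-a.s. (Being predictable, they agree $Q$-a.s.\ with stopping times of the
uncompleted filtration.)

\begin{lemma}\label{L3.2}
Let $Q$ be a realization of $\pi\in\cM$, and let $t>0$.
\begin{enumerate}[\upshape(a)]
\item An event in $\cF_t$ that is null for every $P\in\fP$ is null for $Q$.
\item For bounded, $\cF_t$-measurable $\xi\ge0$ we have
$\sup_{P\in\fP}\Exp^P\xi\ge\exp\bigl(\Exp^Q\log\xi-tJ(\pi)\bigr)$.
\item The measure $\mu$ has a density $\rho$, and
$\epsilon_0\norm\rho_q\le J(\pi)+\log4$.
\end{enumerate}
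\end{lemma}

\begin{proof}
By \eqref{PT},
$\sup_P\Exp^P\xi\ge\Exp^Q[\xi\cE_t;\,t\le T_n]\to\Exp^Q[\xi\cE_t]$.
Since $\cE_t>0$, this gives (a). Since $\Exp^Q\log\cE_t\ge-tJ(\pi)$, Jensen's
inequality gives (b). Now take $t=1$ and $\xi=\exp\int_0^1g(X_s)\,\D s$, with
$g\ge0$ bounded and $\norm g_p\le\epsilon_0$. Then (b) and \eqref{khas} give
$\mu(g)\le J(\pi)+\log4$, and (c) follows by duality.
\end{proof}

The function $\psi$ need not be bounded below, and we do not know in advance that
it is $\mu$-integrable. Two elementary observations deal with this.
\begin{enumerate}[(O1)]
\item If real random variables $\xi$ and $\xi'$ have the same law, and either
$(\xi'-\xi)^+$ or $(\xi'-\xi)^-$ is integrable, then $\xi'-\xi$ is integrable with
mean zero. Indeed, $\int_\xi^{\xi'}\Ind_{[-n,n]}(r)\,\D r$ has mean zero, and its
positive and negative parts increase to those of $\xi'-\xi$.
\item If $M$ is a continuous local martingale with $M_0=0$, and $c>0$, then
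$\sup_t(M_t-c\langle M\rangle_t)$ is integrable. Indeed, it exceeds $r$ with
probability at most $\E^{-2cr}$.
\end{enumerate}

\begin{theorem}\label{T3.1}
Every $\pi\in\Mconf$ satisfies
\begin{equation}\label{excess}
J(\pi)\,\ge\,\ls+\int L\bigl(x,u,w-\nabla\psi(x)\bigr)\,\D\pi\,.
\end{equation}
If $J(\pi)=\ls$, then $w=\nabla\psi(x)$ $\pi$-a.e., and under every confined
realization of $\pi$,
\begin{equation}\label{density}
\cE_t\,=\,\E^{-\ls t}\,\Psi(X_0)/\Psi(X_t)\,,\qquad t\ge0\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $Q$ be a confined realization. It is equivalent to $P^{T_n}$ on $\cF_{T_n}$.
So \eqref{ito} holds $Q$-a.s.\ for all $t$, with
$\D W=\D\widetilde W+\sigma_v\bar w\,\D t$ and with $A$ nondecreasing.
Completing the square, we obtain
\begin{equation}\label{itoQ}
\psi(X_t)-\psi(X_0)\,=\,\widetilde M_t+I_t-R_t-\ls t\,,
\end{equation}
where
$\widetilde M_t=\int_0^t\langle\sigma_v\nabla\psi(X_s),\D\widetilde W_s\rangle$ and
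\[
I_t=\frac12\int_0^t\abs{\sigma_v\bar w}^2(X_s)\,\D s\,,\qquad
R_t=\frac12\int_0^t\abs{\sigma_v(\bar w-\nabla\psi)}^2(X_s)\,\D s+A_t\,.
\]
We have $\langle\widetilde M\rangle\le4I+4R$. With
$\zeta=\sup_s(\widetilde M_s-\frac18\langle\widetilde M\rangle_s)$, it follows that
\[
\psi(X_t)-\psi(X_0)\,\le\,\zeta+\tfrac32I_t-\tfrac12R_t\,.
\]
Both $\zeta$ and $I_t$ are integrable, the former by (O2). By (O1), the left side
is integrable with mean zero. Hence $R_t$ is integrable, and $\widetilde M$ is a
square integrable martingale. Take expectations in \eqref{itoQ}, and use
\eqref{pyth} with $z=0$ and with $z=\nabla\psi$. This gives
\[
J(\pi)\,=\,\ls+\int L\bigl(x,u,w-\nabla\psi(x)\bigr)\,\D\pi+\frac1t\,\Exp^QA_t
\qquad\forall\,t>0\,,
\]
which proves \eqref{excess}. If $J(\pi)=\ls$, then $w=\bar w=\nabla\psi$
$\pi$-a.e.\ and $R\equiv0$. In that case $\log\cE_t=-\widetilde M_t-I_t$, and
\eqref{itoQ} becomes \eqref{density}.
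\end{proof}

\subsection{Optimal quasi-stationary distributions}

\begin{definition}
A pair $(v,\alpha)\in\Usm\times\cP(D)$ is an \emph{optimal quasi-stationary pair}
if some $P\in\fP^v$ satisfies
\begin{equation}\label{qsd}
P(X_t\in\cdot\,,\ t<\tau)\,=\,\E^{-\ls t}\alpha\qquad\forall\,t\ge0\,.
\end{equation}
Two pairs are identified if they define the same measure
$\alpha(\D x)v(\D u\,|\,x)$.
\end{definition}

Under \eqref{qsd} the supermartingale $Y$ has constant mean $\alpha(\Psi)$, so it
is a martingale. The associated \emph{$Q$-process} is the law $Q$ with
$Q=Y_tP/\alpha(\Psi)$ on each $\cF_t$. It never leaves $D$, and each of its
one-dimensional marginals is $\widetilde\mu=\Psi\alpha/\alpha(\Psi)$. We put
\begin{equation}\label{piva}
\pi_{v,\alpha}(\D x,\D u,\D w)\,\df\,
\widetilde\mu(\D x)\,v(\D u\,|\,x)\,\delta_{\nabla\psi(x)}(\D w)\,.
\end{equation}

\begin{theorem}\label{T3.2}
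The map $(v,\alpha)\mapsto\pi_{v,\alpha}$ is a bijection from the set of optimal
quasi-stationary pairs onto $\{\pi\in\Mconf\colon J(\pi)=\ls\}$. The $Q$-process
is a confined realization of $\pi_{v,\alpha}$.
\end{theorem}

\begin{proof}
Suppose that \eqref{qsd} holds. As $Y$ is a martingale, $A\equiv0$ in \eqref{ito}.
By Girsanov's theorem, applied up to each $\tau_n$, the $Q$-process solves
\eqref{tilted} with $\bar w=\nabla\psi$. With $\widetilde M$ as in \eqref{itoQ},
\[
\psi(X_1)-\psi(X_0)\,=\,\widetilde M_1+\tfrac12\langle\widetilde M\rangle_1-\ls
\,\ge\,\tfrac14\langle\widetilde M\rangle_1
-\sup_s\bigl(-\widetilde M_s-\tfrac14\langle\widetilde M\rangle_s\bigr)-\ls\,.
\]
By (O1) and (O2), the left side has mean zero and $\langle\widetilde M\rangle_1$ is
integrable. Hence $J(\pi_{v,\alpha})=\frac12\Exp^Q\langle\widetilde M\rangle_1=\ls$.
It\^o's formula gives $\pi_{v,\alpha}\in\cM$, and $Q$ is a confined realization.
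The map is injective because $\Psi>0$.

Conversely, let $Q$ be a confined realization of some $\pi$ with $J(\pi)=\ls$.
By \eqref{density}, we may take $T=\tau_n\wedge n$ in \eqref{PT}. The resulting
laws have initial distribution $\mu$, so they have a weak limit point $P\in\fP^v$.
Let $\xi$ be bounded, continuous and $\cF_t$-measurable, and let it vanish outside
the open set $\{\tau_k>t\}\subset\Omega$. For $n\ge\max(k,t)$, its expectation under
the $n$th law is $\Exp^Q[\xi\cE_t]$. The same therefore holds under $P$. Such
functions determine a measure on $\{\tau_k>t\}$. Letting $k\to\infty$, we find that
$\Ind_{\{t<\tau\}}P=\cE_tQ$ on $\cF_t$. In terms of the $\sigma$-finite measure
$P_*=\Psi(X_0)^{-1}P$, this reads
\begin{equation}\label{Pstar}
\E^{\ls t}P_*(B,\ t<\tau)\,=\,\Exp^Q\bigl[\Ind_B/\Psi(X_t)\bigr]\,,
\qquad B\in\cF_t\,.
\end{equation}

We show that $\mu(1/\Psi)<\infty$. Let $K$ be $(\ls+1)$-large, and put
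$c=\min_K\Psi$. Fix $n\in\mathbb N$. For $1\le j\le n$, let $E_j$ be the event that
$X$ visits $K$ during $[j-1,j]$ but not during $(j,n]$. Let $E_0$ be the event that
it does not visit $K$ during $[0,n]$. These events cover $\Omega$. Since
$\int Y_0\,\D P_*=1$, optional sampling of $Y$ shows that
\[
P_*\bigl(X\text{ visits }K\text{ during }[j-1,j],\ j<\tau\bigr)
\,\le\,c^{-1}\E^{-\ls(j-1)}\,.
\]
Conditioning at time $j$, and using \eqref{large} and \eqref{Pstar}, we get
\[
\Exp^Q\bigl[\Ind_{E_j}/\Psi(X_n)\bigr]\,\le\,2c^{-1}\E^{\ls}\E^{-(n-j)}\,,
\qquad1\le j\le n\,.
\]
The same two formulas give $Q(E_0\,|\,X_0)\le2\E^{-n}/\Psi(X_0)$, so
$Q(E_0)\to0$ as $n\to\infty$. Since $X_n$ has law $\mu$ under $Q$,
\[
\mu\bigl(k\wedge\Psi^{-1}\bigr)\,\le\,4c^{-1}\E^{\ls}+k\,Q(E_0)\,.
\]
Letting $n\to\infty$ and then $k\to\infty$ proves that $\mu(1/\Psi)<\infty$.

Consequently $P_*/\mu(1/\Psi)$ belongs to $\fP^v$. By \eqref{Pstar}, it satisfies
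\eqref{qsd} with $\alpha=\Psi^{-1}\mu/\mu(1/\Psi)$. Finally,
$\pi=\pi_{v,\alpha}$ by Theorem~\ref{T3.1}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Variational formulas}\label{S4}

We first find the value of the linear program over all of $\cM$, and then obtain
the exit rate by exhausting $D$ from inside.

Let $\Pi$ be the set of $\pi\in\cP(D\times\Act\times\Rd)$ of finite energy whose
$x$-marginal has a density $\rho_\pi\in L^q(D)$. By Lemma~\ref{L3.2}(c),
$\cM\subset\Pi$.

\begin{lemma}\label{L4.1}
Let $\pi_n\in\Pi$, with $J(\pi_n)$ and $\norm{\rho_{\pi_n}}_q$ bounded. Then a
subsequence converges weakly to some $\pi\in\Pi$. Along it,
$J(\pi)\le\liminf J(\pi_n)$ and $\int\Ag f\,\D\pi_n\to\int\Ag f\,\D\pi$ for all
$f\in C_{\mathrm c}^\infty(\Rd)$.
\end{lemma}

\begin{proof}
By H\"older's inequality, $\pi_n(x\in G)\le C\abs G^{1/p}$ for Borel $G\subset D$.
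Together with the bound on the second moments of $w$, this gives tightness on
$D\times\Act\times\Rd$. The $L^q$ bound passes to any limit $\pi$.

By the Scorza--Dragoni theorem, $m$ and $a$ are continuous on $K\times\Act$ for
compact sets $K\subset D$ with $\abs{D\setminus K}$ arbitrarily small. Extending
continuously from $K\times\Act\times\Rd$ and using the first estimate, we see that
$\int\phi\,\D\pi_n\to\int\phi\,\D\pi$ whenever $\phi$ is a truncation of $L$ or of
$\Ag f$ at a fixed level. The truncation is removed by monotone convergence for
$L$, and by the bound $\abs{\Ag f}\le C(1+\abs w)$ for $\Ag f$.
\end{proof}

For $f\in W^{2,p}(\Rd)$ and $\pi\in\Pi$, define $F(f,\pi)=\int(\Ag f-L)\,\D\pi$ and
\[
Hf(x)\,\df\,\max_{u,w}\,(\Ag f-L)(x,u,w)\,=\,
\max_{u}\,\bigl[\Lg f(x,u)+L(x,u,\nabla f(x))\bigr]\,.
\]
The operator $H$ is convex. By measurable selection, the supremum of $F(f,\cdot)$
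over the $\pi\in\Pi$ with a given density $\rho$ is $\int\rho\,Hf\,\D x$.
Hence $\sup_\Pi F(f,\cdot)=\esssup_DHf$.

\begin{theorem}\label{T4.1}
For every bounded domain $D$,
\begin{equation}\label{pen}
\lh\,=\,\min_{\pi\in\cM}J(\pi)\,,
\end{equation}
and
\begin{equation}\label{minimax}
-\lh\,=\,\max_{\pi\in\Pi}\ \inf_{f\in W^{2,p}(\Rd)}F(f,\pi)
\,=\,\inf_{f\in W^{2,p}(\Rd)}\ \sup_{\pi\in\Pi}F(f,\pi)\,.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{L3.2}(b) with $\xi=\Ind_{\{\tauh\ge t\}}$ gives $J\ge\lh$ on $\cM$.
For the converse, let $E_n=\{\tauh\ge n\}$, and choose $P_n\in\fP$ with
$-\frac1n\log P_n(E_n)\to\lh$. The law $Q_n=P_n(\,\cdot\,|\,E_n)$ has relative
entropy $-\log P_n(E_n)$ with respect to $P_n$. We use Girsanov's theorem under
finite entropy, which goes back to F\"ollmer \cite{Fol}, in the form
\cite[Theorems~2.1 and~2.3]{Leo} that requires no uniqueness in law. It provides an
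adapted process $w_s$ such that, under $Q_n$ and on $[0,n]$, the process $X$ has
drift $m(X_s,U_s)+a(X_s,U_s)w_s$ and covariance $a(X_s,U_s)$, and
\[
\frac12\,\Exp^{Q_n}\int_0^n\abs{\sigma(X_s,U_s)w_s}^2\,\D s\,\le\,-\log P_n(E_n)\,.
\]
Let $\pi_n=\frac1n\Exp^{Q_n}\int_0^n\delta_{X_s}\otimes U_s\otimes\delta_{w_s}\,\D s$.
This is a probability measure on $D\times\Act\times\Rd$, and
$\limsup J(\pi_n)\le\lh$. For $f\in C_{\mathrm c}^\infty(\Rd)$, It\^o's formula
gives $\abs{\int\Ag f\,\D\pi_n}\le\frac2n\sup\abs f$. If $g\ge0$ and
$\norm g_p\le\epsilon_0$, then Jensen's inequality and \eqref{khas} give
\[
\exp\Bigl(n\int g(x)\,\D\pi_n\Bigr)\,\le\,2^{n+1}/P_n(E_n)\,.
\]
So the $x$-marginals have densities that are bounded in $L^q$. By
Lemma~\ref{L4.1}, there is a limit point in $\cM$ with energy at most $\lh$.
This proves \eqref{pen}.

For $\pi\in\Pi$, the map $f\mapsto\int\Ag f\,\D\pi$ is linear and continuous on
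$W^{2,p}(\Rd)$, because $\rho_\pi\in L^q$ and $p>d$. Thus $\inf_fF(f,\pi)$ equals
$-J(\pi)$ if $\pi\in\cM$, and $-\infty$ otherwise. This gives the first equality in
\eqref{minimax}. For the second, it suffices to prove that
$\inf_f\esssup_DHf\le-\lh$.

Consider the convex set
\[
\mathcal C\,=\,\{g\in L^p(D)\colon g\ge Hf\text{ a.e.\ for some }
f\in C_{\mathrm c}^\infty(\Rd)\}\,.
\]
We claim that the constant $-\lh$ lies in its closure. If not, it is strictly
separated from $\mathcal C$ by some nonzero $\rho\in L^q(D)$. Since $\mathcal C$ is
stable under adding nonnegative functions, $\rho\ge0$, and we normalize it to be a
probability density. With $\Pi_\rho=\{\pi\in\Pi\colon\rho_\pi=\rho\}$, we then have
\[
\inf_{f\in C_{\mathrm c}^\infty(\Rd)}\ \sup_{\pi\in\Pi_\rho}F(f,\pi)\,>\,-\lh\,.
\]
The function $F$ is affine in each variable. For smooth $f$ we have
$F(f,\pi)\le C_f-\frac12J(\pi)$, so by Lemma~\ref{L4.1} the superlevel sets of
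$F(f,\cdot)$ in $\Pi_\rho$ are weakly compact. Under these conditions the infimum
and the supremum can be interchanged \cite[Section~6.2]{AE}. This produces
$\pi\in\cM$ with $J(\pi)<\lh$, contrary to \eqref{pen}. The claim follows.

Fix $\theta\in(0,1)$. By the claim, we can choose $f\in C_{\mathrm c}^\infty(\Rd)$
so that $g=(Hf+\lh)^+\Ind_D$ has arbitrarily small $L^p$ norm. In a ball containing
$\overline D$, the equation $\Lambda^+(\nabla^2f_1)=-g/\theta$ with zero boundary
values has a strong solution, whose interior $W^{2,p}$ norms are at most
$C\norm g_p/\theta$ \cite{CCKS}. After a cutoff away from $\overline D$, we have
$f_1\in W^{2,p}(\Rd)$ and $\sup\abs{\nabla f_1}\le C\norm g_p/\theta$. If
$\norm g_p$ is small enough, then $Hf_1\le1-g/\theta$ a.e.\ in $D$. By convexity,
\[
H\bigl((1-\theta)f+\theta f_1\bigr)\,\le\,(1-\theta)(g-\lh)+\theta-g
\,\le\,\theta-(1-\theta)\lh\quad\text{a.e.\ in }D\,.
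\]
Letting $\theta\searrow0$ finishes the proof.
\end{proof}

We now come to the main theorem. Its last part uses the condition
\begin{equation}\label{thick}
\limsup_{r\searrow0}\,\frac{\abs{B_r(y)\setminus D}}{\abs{B_r(y)}}\,>\,0
\qquad\forall\,y\in\partial D\,,
\end{equation}
which holds for Lipschitz domains and requires no uniformity in $y$.

\begin{theorem}\label{T4.2}
Let $m$ and $a$ be Borel in $x$, continuous in $u$, and satisfy \eqref{bounds}.
Let $D$ be any bounded domain.
\begin{enumerate}[\upshape(a)]
\item For every $x\in D$,
\[
\beta^*(x)\,=\,\ls\,=\,\inf_{\pi\in\Mc}J(\pi)\,=\,\inf_{\pi\in\Mconf}J(\pi)\,.
\]
\item Every $\pi\in\Mconf$ satisfies
\[
\frac12\int\bigl\lvert\sigma(x,u)\bigl(w-\nabla\psi(x)\bigr)\bigr\rvert^2\,\D\pi
\,\le\,J(\pi)-\ls\,.
\]
The minimizers of $J$ on $\Mconf$, if any, correspond bijectively to the optimal
quasi-stationary pairs through \eqref{piva}.
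\item If \eqref{thick} holds, then every realization of every $\pi\in\cM$ is
confined. Consequently $\ls=\lh=\min_{\cM}J$, and an optimal quasi-stationary pair
exists.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{T3.1}, $\inf_{\Mc}J\ge\inf_{\Mconf}J\ge\ls$. Theorem~\ref{T4.1},
applied to $D_n$, gives an element of $\Mc$ with energy
$\lh(D_n)\le\ls(D_n)$. Part (a) now follows from Theorem~\ref{T2.1}(a) and (c).
Part (b) follows from (a) and Theorems~\ref{T3.1} and~\ref{T3.2}.

Assume \eqref{thick}. We claim that $P(\tauh=0)=1$ for all $y\notin D$ and
$P\in\fP_y$. Suppose first that $y$ is a Lebesgue density point of $D^c$. For
$s\le1$, the process $s^{-1}(X_{s^2t}-y)$ obeys the bounds \eqref{bounds}. It leaves
$B_R(0)$ by time $1$ with probability at most $CR^{-2}$. So (F3) gives
\[
P(\tauh\ge s^2)\,\le\,C_0\,\abs{B_R(0)\cap s^{-1}(D-y)}^{1/p}+CR^{-2}\,.
\]
Letting $s\to0$ and then $R\to\infty$ proves the claim in this case.

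Any other $y\notin D$ lies on $\partial D$. By \eqref{thick} and the Lebesgue
density theorem, there are $\eta>0$, radii with $2r_{k+1}<r_k\le1$, and compact
sets $\Gamma_k\subset B_{r_k}(y)$ consisting of density points of $D^c$, such that
$\abs{\Gamma_k}\ge\eta\abs{B_{r_k}}$. Let $S_k=\tau(B_{2r_k}(y))$. By the first
case, hitting $\Gamma_k$ before $S_k$ forces $\tauh<S_k$ almost surely. Conditioning
at $S_{k+1}$ and using (F4), we get
\[
P(\tauh\ge S_k)\,\le\,(1-\delta)\,P(\tauh\ge S_{k+1})\,.
\]
Iteration gives $P(\tauh\ge S_k)=0$ for every $k$. Since $S_k\searrow0$ a.s., the
claim follows.

Conditioning at $\tau$, we conclude that $\{\tau<t\le\tauh\}$ is null for every
$P\in\fP$. By Lemma~\ref{L3.2}(a), it is null for every realization $Q$. Since
$Q(\tauh=\infty)=1$, the law $Q$ is confined. Thus $\cM=\Mconf$, and the remaining
assertions follow from (a), (b) and \eqref{pen}.
\end{proof}

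\subsection{Uncontrolled Lipschitz diffusion matrices}
For the diffusion matrices considered in \cite{AB}, we can say exactly when their
formula holds. Let
\[
\widehat H^1_0(D)\,\df\,\{f\in H^1(\Rd)\colon f=0\text{ a.e.\ on }D^c\}
\,\supset\,H^1_0(D)\,.
\]
The domain is \emph{Kac regular} if these two spaces coincide. By \cite{HZ}, this
is equivalent to $\tau=\tauh$ a.s.\ for Brownian motion. A disc with a radial slit
removed is not Kac regular.

\begin{theorem}\label{T4.3}
Suppose in addition that $a=a(x)$ is Lipschitz and independent of $u$. Let $D$ be
any bounded domain.
\begin{enumerate}[\upshape(a)]
\item The set $\cM_0=\{\pi\in\cM\colon\sqrt{\rho_\pi}\in H^1_0(D)\}$ is contained
in $\Mconf$, and $\ls=\min_{\cM_0}J$. In particular, an optimal quasi-stationary
pair exists.
\item We have $\ls=\min_\cM J$ if and only if $D$ is Kac regular.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P^0_x$ be the law of the diffusion generated by
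$\Lg_0=\frac12\dive(a\nabla)$, whose drift $b_0=\frac12\dive a$ is bounded.
By uniqueness in law and Girsanov's theorem, each $P\in\fP_x$ is equivalent to
$P^0_x$ on every $\cF_t$.

By \cite{BKR}, if a probability measure $\mu$ on $\Rd$ is infinitesimally invariant
for the diffusion matrix $a$ and a drift $b\in L^2(\mu)$, then its density
satisfies $\sqrt\rho\in H^1(\Rd)$ and
$\norm{\nabla\sqrt\rho}_2^2\le C(1+\mu(\abs b^2))$. Hence
\begin{equation}\label{bkr}
\sqrt{\rho_\pi}\in\widehat H^1_0(D)\quad\text{and}\quad
\norm{\nabla\sqrt{\rho_\pi}}_2^2\,\le\,C\bigl(1+J(\pi)\bigr)
\qquad\forall\,\pi\in\cM\,.
\end{equation}
In particular $\Mc\subset\cM_0$.

(a) The function $h(x)=\Exp^0_x\tau$ is positive and bounded on $D$. It is the
increasing limit of the corresponding functions for $D_n$. So it lies in
$W^{2,p}_{\mathrm{loc}}(D)$ and satisfies $\Lg_0h=-1$. Under $P^0_x$, the sequence
$h(X_{\tau_n})$ is a nonnegative supermartingale with mean
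$\Exp^0_x[\tau-\tau_n]\to0$. Therefore $V=-\log h$ satisfies
\begin{equation}\label{blow}
V(X_{\tau_n})\to\infty\quad P^0_x\text{-a.s.}\,,\qquad x\in D\,.
\end{equation}
We have $\Lg_0V=h^{-1}+\frac12\abs{\sigma\nabla V}^2$. As in the classical proof of
Hardy's inequality, we multiply by $\varphi^2$, where
$\varphi\in C_{\mathrm c}^\infty(D)$, integrate by parts, and use Young's
inequality. The result is
\[
\int_D\bigl(h^{-1}+\tfrac14\abs{\sigma\nabla V}^2\bigr)\varphi^2\,\D x
\,\le\,\int_D\abs{\sigma\nabla\varphi}^2\,\D x\,.
\]
By Fatou's lemma this extends to $\varphi\in H^1_0(D)$.

Let $Q$ be a realization of $\pi\in\cM_0$, and take $\varphi=\sqrt{\rho_\pi}$.
We obtain $\nabla V\in L^2(\mu)$ and
\[
\Lg_0V+\langle m_v-b_0+a\bar w,\nabla V\rangle\,\in\,L^1(\mu)\,.
\]
The It\^o--Krylov formula for $V(X_{t\wedge\tau_n})$ holds under $Q$ by \eqref{PT}.
Since $X_s$ has law $\mu$, both integrals in that formula extend to continuous
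processes on $[0,t]$. Thus $\sup_nV(X_{t\wedge\tau_n})<\infty$ $Q$-a.s. On the other
hand, by \eqref{blow} the event
\[
\Bigl\{X_0\in D,\ \tau\le t,\ \sup_nV(X_{t\wedge\tau_n})<\infty\Bigr\}
\]
is null for every $P\in\fP$. It is then $Q$-null by Lemma~\ref{L3.2}(a). Hence
$Q(\tau\le t)=0$ for all $t$, and $\cM_0\subset\Mconf$.

Now take $\pi_n\in\Mc$ with $J(\pi_n)\to\ls$. By Lemmas~\ref{L3.2}(c)
and~\ref{L4.1}, a subsequence converges to some $\pi\in\cM$ with $J(\pi)\le\ls$.
By \eqref{bkr} and Rellich's theorem, a further subsequence of
$\sqrt{\rho_{\pi_n}}$ converges weakly in $H^1_0(D)$ and strongly in $L^2(D)$.
Its limit is $\sqrt{\rho_\pi}$, so $\pi\in\cM_0$. Together with
Theorem~\ref{T4.2}, this proves (a).

(b) If $D$ is Kac regular, then $\cM=\cM_0$ by \eqref{bkr}, and (a) applies.
Suppose that it is not. In view of \eqref{pen}, we must show that $\lh<\ls$.

We begin with the usual comparison of two semigroups on $L^2(D)$; see
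\cite{HZ,BG}. The semigroup $f\mapsto\Exp^0_x[f(X_t);\,t<\tau]$ corresponds to the
form $\frac12\int\abs{\sigma\nabla f}^2$ on $H^1_0(D)$. The semigroup
\[
f\,\mapsto\,\Exp^0_x[f(X_t);\,t\le\tauh]\,=\,\lim_{n\to\infty}
\Exp^0_x\Bigl[f(X_t)\,\E^{-n\int_0^t\Ind_{D^c}(X_s)\,\D s}\Bigr]
\]
corresponds to the same form on $\widehat H^1_0(D)$. This follows from the
Feynman--Kac formula and the monotone convergence theorem for forms \cite{Simon}.
The two form domains differ, so the semigroups differ at some time $t>0$, which we
fix.

Let $(v,\alpha)$ be an optimal quasi-stationary pair. The equation under $v$ is well
posed, and its laws $P^v_x$ form a Markov family. Let $\gamma(x,y)$ and
$\widehat\gamma(x,y)$, for $x,y\in D$, be the densities of
$P^v_x(X_t\in\D y,\ t<\tau)$ and $P^v_x(X_t\in\D y,\ t\le\tauh)$. The Dirichlet
heat kernel of $\Lg_0$ on the connected set $D$ is positive, and $P^v_x$ is
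equivalent to $P^0_x$ on $\cF_t$. Hence $\widehat\gamma\ge\gamma>0$ a.e., and
$\widehat\gamma>\gamma$ on a set of positive measure. By \eqref{qsd}, $\alpha$ is
equivalent to Lebesgue measure on $D$.

Under the $Q$-process, $(X_{jt})_{j\ge0}$ is a stationary Markov chain with initial
law $\widetilde\mu$ and transition density $\E^{\ls t}\gamma(x,y)\Psi(y)/\Psi(x)$.
Thus
\[
c\,\df\,\Exp^Q\log\Bigl(2\wedge\frac{\widehat\gamma}{\gamma}(X_0,X_t)\Bigr)\,>\,0\,.
\]
Using $\Psi\le1$, the Markov property and Jensen's inequality, we obtain
\[
P^v_\alpha(\tauh\ge nt)\,\ge\,\alpha(\Psi)\,\E^{-\ls nt}\,
\Exp^Q\prod_{j=1}^n\frac{\widehat\gamma}{\gamma}\bigl(X_{(j-1)t},X_{jt}\bigr)
\,\ge\,\alpha(\Psi)\,\E^{-\ls nt+nc}\,.
\]
Therefore $\lh\le\ls-c/t<\ls$.
\end{proof}

\subsection{Attainment and representation of the exit rate}
Without some hypothesis on the domain or on the diffusion matrix, the infimum over
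$\Mconf$ in Theorem~\ref{T4.2}(a) need not be a minimum.

\begin{example}\label{Ex}
Let $d=2$, $D=B_1(0)\setminus\{0\}$, $\Act=[\frac12,1]$ and $m=0$. Let
\[
a(x,u)\,=\,uI+(1-u)\,\frac{x\otimes x}{\abs x^2}\quad(x\ne0)\,,\qquad a(0,u)=I\,.
\]
Let $(\ell,\phi)$ be the principal eigenpair of
$\frac12\phi''+\frac1{4r}\phi'=-\ell\phi$ on $(0,1)$, with $\phi(0)=1$ and
$\phi'(0)=\phi(1)=0$. Then $\phi$ is a smooth function of $r^2$, and $\phi'<0$ on
$(0,1]$. Viewed as a radial function, it satisfies
\begin{equation}\label{exeq}
\Lg\phi+\ell\phi\,=\,\bigl(u-\tfrac12\bigr)\frac{\phi'(r)}{2r}\,\le\,0
\quad\text{in }D\,,
\end{equation}
so it is $\ell$-excessive.

Consider the control equal to $1$ on $B_\epsilon(0)$ and to $\frac12$ elsewhere,
where $\epsilon\le\frac12$. Let $P$ be a corresponding law started at $x\in D$.
Near the origin the process is a planar Brownian motion, so it never hits the
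origin, and $\phi(X_\tau)=0$. Under this control,
$\Lg\phi+(\ell+C\Ind_{B_\epsilon(0)})\phi\ge0$ with $C$ independent of $\epsilon$.
Given $n\ge2$, take $\epsilon$ so small that \eqref{khas} applies to
$g=nC\Ind_{B_\epsilon(0)}$. It\^o's formula and H\"older's inequality give
\[
\phi(x)\,\le\,\E^{\ell t}\,2^{(t+1)/n}\,P(\tau>t)^{1-1/n}\,.
\]
Letting $t\to\infty$ and then $n\to\infty$, we get $\ls\le\ell$.
By Theorem~\ref{T2.1}(b), $\ls=\ell$ and $\Psi=\phi$.

Suppose now that some $P$ satisfies \eqref{qsd}. The supermartingale
$\E^{\ell(t\wedge\tau)}\phi(X_{t\wedge\tau})$ dominates the martingale $Y$ and has
the same initial value. So the two are equal. Since $\phi(0)>0$, the process does not
exit at the origin. By \eqref{exeq}, the control equals $\frac12$ for a.e.\ $t<\tau$.
But then $\abs X$ is a Bessel process of dimension $\frac32$ up to time $\tau$, and
such a process reaches $0$ before $1$ with positive probability. This is a
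contradiction. By Theorem~\ref{T4.2}(b), $J$ has no minimizer in $\Mconf$.
\end{example}

We finish by extending the representation in \cite[Theorem~4.2]{AB}. For
$v\in\Usm$, the coefficients $m_v$ and $a_v$ define a model with a one-point control
set, whose class of laws is $\fP^v$. Denote its rate and eigenfunction by
$\lambda_v$ and $\Psi_v=\E^{\psi_v}$. Under the hypotheses of the next theorem,
Theorem~\ref{T4.2}(c) or Theorem~\ref{T4.3}(a) provides a quasi-stationary
distribution of this model with rate $\lambda_v$. Let $\alpha_v$ be any such
distribution, and put $\widetilde\mu_v=\Psi_v\alpha_v/\alpha_v(\Psi_v)$.

\begin{theorem}\label{T4.4}
Suppose that \eqref{thick} holds, or that $a$ is Lipschitz and independent of $u$.
Then optimal quasi-stationary pairs exist. For each such pair $(v^*,\alpha)$, with
$\widetilde\mu=\Psi\alpha/\alpha(\Psi)$,
\begin{align*}
\ls&\,=\,\frac12\int_D\abs{\sigma_{v^*}\nabla\psi}^2\,\D\widetilde\mu
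\,=\,\frac{1}{2\alpha(\Psi)}\int_D\frac{\abs{\sigma_{v^*}\nabla\Psi}^2}{\Psi}\,
\D\alpha\\[3pt]
&\,=\,\min_{v\in\Usm}\frac12\int_D\abs{\sigma_v\nabla\psi_v}^2\,\D\widetilde\mu_v
\,=\,\min_{v\in\Usm}\frac{1}{2\alpha_v(\Psi_v)}
\int_D\frac{\abs{\sigma_v\nabla\Psi_v}^2}{\Psi_v}\,\D\alpha_v\,.
\end{align*}
\end{theorem}

\begin{proof}
Existence was proved in Theorems~\ref{T4.2}(c) and~\ref{T4.3}(a). The first line is
the identity $J(\pi_{v^*,\alpha})=\ls$ of Theorem~\ref{T3.2}. The same identity for
the model $(m_v,a_v)$ shows that each expression being minimized equals
$\lambda_v$. Finally, $\lambda_v\ge\ls$ because $\fP^v\subset\fP$, and
$\lambda_{v^*}\le\ls$ by \eqref{qsd}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
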